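# Short Proofs for Fixation Maximization in the Biased Voter Process

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *biased voter process*, the nodes of a graph repeatedly copy the traits of their neighbors, weighting a mutant neighbor by a *bias* $r$ and a resident neighbor by $1$. *Fixation maximization* asks for the $k$ initial mutants that are most likely to take over the graph. Durocher, Karras, Pavlogiannis and Tkadlec showed that, with $r$ part of the input, this problem is NP-hard on regular undirected graphs for both $r>1$ and $r<1$, and inapproximable for $r<1$ unless P = NP. They also showed that for $r\ge1$ the objective is submodular, so greedy selection achieves a factor $1-1/e$. We give short, elementary proofs of these results. All the hardness statements follow from one estimate, which relates the extinction probability to the vertex cover number of the graph induced by the initial mutants. Submodularity follows by writing fixation as a union of events, one for each initial mutant.

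## 1 Introduction

How far a new trait spreads in a network depends on where it starts. Choosing the best starting nodes is a central algorithmic question about diffusion, studied most extensively for models in which a node keeps the trait once it has acquired it [Kempe et al., 2003]. In the *voter process* [Clifford and Sudbury, 1973], nodes can also lose the trait, and the natural objective is the probability that it eventually occupies the whole network.

Without bias, this objective can be maximized in polynomial time [Even-Dar and Shapira, 2007]. Durocher et al. [2022] treated the biased case with three separate arguments. For hardness when $r>1$, they expand the fixation probability around $r=1$, evaluate the first-order term through a system of $n^2$ equations due to McAvoy and Allen [2021], and reduce from minimum bisection. For hardness when $r<1$, they show that only vertex covers can fixate in the limit $r\to0$. For submodularity, they couple four processes on graphs with duplicated nodes while tracking the descendants of the seeds. Related models with location-dependent fitness have hardness proofs based on strong selection [Brendborg et al., 2022; Petsinis et al., 2023; 2024], but those reductions rely on the dependence on location.

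Our main observation is that hardness for $r>1$ is easier to see at large $r$ than near $r=1$. At large $r$, a mutant with a mutant neighbor rarely turns resident, and extinction requires such a rare event on every edge inside the seed set. Among seed sets of a given size, cliques force the most rare events in this way. This leads to the following proofs.

1. We bound the extinction probability on undirected graphs by counting rare events (Lemma 2).
2. From this one lemma we derive NP-hardness for $r>1$ (Theorem 1), and NP-hardness and inapproximability for $r<1$ (Theorem 3), on regular undirected graphs. No perturbation theory or linear system is needed.
3. For $r\ge1$ and every strongly connected weighted graph, we show that the fixation probability is a coverage function, which gives the greedy guarantee (Theorem 2).

Our Theorems 1, 2 and 3 recover Theorems 2, 3 and 4 of Durocher et al., together with their inapproximability claim. As in that paper, the bias in the reductions depends on the instance. Their polynomial bound on the absorption time is a separate result, which we neither use nor reprove.

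Several ideas come from earlier work. Lemma 2 extends Lemma 6 of Durocher et al., which in our notation separates $\tau=0$ from $\tau\ge1$, and we reuse their device of updating nodes in a prescribed order. Counting rare transitions is standard for perturbed Markov chains; see, e.g., [Young, 1993]. The sampling rule in Section 4.2 is the one that González Casanova and Spanò [2018, Example 2.3] give for the Wright–Fisher model. It makes the process additive in the sense of Harris [1978], and the step from there to submodularity follows the live-edge argument of Kempe et al. [2003].

## 2 Preliminaries

**Population structure.** A population is a directed graph $G=(V,E,w)$ on $n\ge2$ nodes with non-negative edge weights, whose edges of positive weight form a strongly connected graph. The *neighbors* of $u$ are the nodes $v$ with $(v,u)\in E$. By an *undirected* graph we mean a connected simple graph with unit weights.

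**The voter process.** A *configuration* $X\subseteq V$ is the set of *mutants*, and all other nodes are *residents*. Mutants have fitness $r>0$ and residents have fitness $1$. The process starts from a *seed set* $S$. In each step, a uniformly random node $u$ is *updated*: it copies the trait of a neighbor $v$, chosen with probability proportional to $w(v,u)$ times the fitness of $v$.

**Fixation and extinction.** By strong connectivity, the process is almost surely absorbed in $V$ (*fixation*) or in $\emptyset$ (*extinction*). We write $\mathrm{fp}_r(S)$ and $\mathrm{ep}_r(S)=1-\mathrm{fp}_r(S)$ for the two probabilities. Exchanging the names of the traits gives

$$\mathrm{fp}_r(S)=\mathrm{ep}_{1/r}(V\setminus S).\tag{1}$$

**Fixation maximization.** The input consists of $G$, a budget $k$, and a rational bias $r$ written in binary. The task is to maximize $\mathrm{fp}_r(S)$ subject to $|S|=k$. The decision version asks whether the maximum is at least a given rational $\alpha$.

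**External results.** The main proofs use two classical facts.

- Deciding whether a connected cubic graph has a vertex cover of a given size is NP-hard [Mohar, 2001]. By taking complements of node sets, the same holds for independent sets.
- Let $f$ be a monotone submodular set function with $f(\emptyset)=0$. Starting from $\emptyset$ and adding an element of largest marginal gain $k$ times yields a set of value at least $(1-1/e)\max_{|S|=k}f(S)$ [Nemhauser et al., 1978].

## 3 Estimating the Extinction Probability

In this section $G$ is undirected and $r\ge1$. An updated node with $a$ mutant and $b$ resident neighbors becomes a resident with probability $b/(b+ra)$. Hence:

- **(A)** If $a\ge1$, it becomes a mutant with probability at least $1/n$, and a resident with probability at most $n/r$.
- **(B)** If $b\ge1$, it becomes a resident with probability at least $1/(nr)$.

We need only a crude bound on the duration of the process.

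**Lemma 1.** *For undirected $G$ and $r\ge1$, the expected time to absorption from any configuration is at most $n^{2n+1}$.*

*Proof.* Before absorption, some resident has a mutant neighbor, so by (A) each step adds a mutant with probability at least $n^{-2}$. Thus each block of $n$ steps ends in an absorbing state with probability at least $n^{-2n}$, whatever happened before it. ∎

Throughout the paper, let $K=n^{2n+2}$, and let $\tau(S)$ be the size of a minimum vertex cover of the induced subgraph $G[S]$.

**Lemma 2.** *Let $G$ be undirected, $r\ge1$ and $S\subseteq V$.*

1. *We have $\mathrm{ep}_r(S)\le (K/r)^{\tau(S)}$.*
2. *If every node of $S$ has a neighbor outside $S$, then $\mathrm{ep}_r(S)\ge r^{-\tau(S)}/K$.*

*Proof.* (1) Call a step *rare* if a mutant that has a mutant neighbor turns resident. For each edge of $G[S]$, the first step in which one of its endpoints turns resident is rare. Hence, in a run that ends in extinction, the nodes of $S$ updated in rare steps cover all edges of $G[S]$. Such a run therefore has at least $\tau(S)$ rare steps.

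By (A), each step before absorption is rare with conditional probability at most $n/r$, and no later step is rare. By Lemma 1, the expected number of rare steps from any configuration is at most $K/r$, and so is the probability that at least one occurs. Applying the strong Markov property after each rare step, at least $\tau(S)$ of them occur with probability at most $(K/r)^{\tau(S)}$.

(2) Fix a minimum vertex cover $C$ of $G[S]$ and an ordering of $S$ that lists $C$ first. Consider the run in which the nodes of $S$ are updated in this order and all turn resident. Each node of $C$ has a resident neighbor outside $S$, so by (B) its step has probability at least $1/(n^2r)$. After these steps no two mutants are adjacent, so each remaining step has probability $1/n$. The run ends in extinction and has probability at least $n^{-2n}r^{-\tau(S)}$. ∎

## 4 Invasion with an Advantage

We first apply Lemma 2 to prove hardness for $r>1$, and then turn to the greedy guarantee.

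### 4.1 Hardness of Optimization

A clique on $k$ nodes has $\tau=k-1$. Any other set of $k$ nodes has $\tau\le k-2$, because omitting two non-adjacent nodes leaves a vertex cover. For large $r$, Lemma 2 detects this difference.

**Theorem 1.** *With the bias $r>1$ part of the input, fixation maximization is NP-hard on regular undirected graphs.*

*Proof.* We reduce from deciding whether a cubic graph $H$ on $n$ nodes has an independent set of size $k$. We may assume $n\ge8$ and $2\le k\le n/2$, since no independent set of a cubic graph contains more than half of the nodes.

Let $G$ be the complement of $H$. It is regular of degree $n-4\ge n/2\ge k$. Hence $G$ is connected, and every node of a $k$-set $S$ has a neighbor outside $S$. Put

$$r=2K^k\qquad\text{and}\qquad\beta=(K/r)^{k-1}.$$

Both numbers can be computed in time polynomial in $n$. For $|S|=k$, Lemma 2 gives

$$
\begin{aligned}
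\mathrm{ep}_r(S)&\le\beta &&\text{if $S$ is a clique of $G$,}\\
\mathrm{ep}_r(S)&\ge r^{-(k-2)}/K=2\beta &&\text{otherwise.}
\end{aligned}
$$

Thus $\mathrm{fp}_r(S)\ge1-\beta$ if and only if $S$ is independent in $H$. This proves hardness of the decision version. It also shows that, if $H$ has an independent $k$-set, then every optimal seed set is one. ∎

### 4.2 Monotonicity and Submodularity

Here $G$ may be directed and weighted, and $r\ge1$.

**Repeated sampling.** Consider the following way to update a node $u$. Sample neighbors $v$ independently, with probabilities proportional to $w(v,u)$, stopping after each sample with probability $1/r$. Make $u$ a mutant if and only if some sampled node is a mutant.

If residents carry a fraction $q$ of the weight entering $u$, then $u$ becomes a resident with probability

$$\sum_{j\ge1}\frac1r\Big(1-\frac1r\Big)^{j-1}q^j=\frac{q}{q+r(1-q)},$$

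exactly as in the voter process. In this description, none of the random choices depends on the configuration.

**Lemma 3.** *For every population $G$ and every $r\ge1$, there are events $(F_v)_{v\in V}$ on a common probability space such that*

$$\mathrm{fp}_r(S)=\Pr\Big[\bigcup_{v\in S}F_v\Big]\qquad\text{for all }S\subseteq V.$$

*In particular, $\mathrm{fp}_r$ is monotone and submodular.*

*Proof.* Run the process from all seed sets at once, using the same updated nodes and the same samples. Let $X_t(S)$ be the configuration after $t$ steps from $S$. A set of samples meets a union exactly when it meets one of its parts, so by induction

$$X_t(S)=\bigcup_{v\in S}X_t(\{v\}).$$

Let $F_v$ be the event that the run from $\{v\}$ fixates. Almost surely all runs are absorbed, and then the run from $S$ fixates exactly when $F_S:=\bigcup_{v\in S}F_v$ occurs. This proves the formula, and with it monotonicity. Finally, $F_{A\cup B}=F_A\cup F_B$ and $F_{A\cap B}\subseteq F_A\cap F_B$, so

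$$\mathrm{fp}_r(A\cup B)+\mathrm{fp}_r(A\cap B)\le\mathrm{fp}_r(A)+\mathrm{fp}_r(B).\qquad∎$$

By (1), monotonicity extends to $r<1$. Since $\mathrm{fp}_r(\emptyset)=0$, Lemma 3 and the theorem of Nemhauser et al. give the approximation guarantee.

**Theorem 2.** *Let $G$ be a strongly connected weighted graph and let $r\ge1$. If $S'$ is built from $\emptyset$ by adding, $k$ times, a node that increases $\mathrm{fp}_r$ the most, then*

$$\mathrm{fp}_r(S')\ge(1-1/e)\max_{|S|=k}\mathrm{fp}_r(S).$$

## 5 Invasion with a Disadvantage

When $r<1$ the residents have the advantage, so we apply Lemma 2 to them.

**Theorem 3.** *With the bias $r<1$ part of the input, fixation maximization is NP-hard on regular undirected graphs. It is also NP-hard to approximate on these graphs within any factor $\rho=\rho(n)\ge1$ computable in time polynomial in $n$. For the limiting objective $\mathrm{fp}_0=\lim_{r\to0}\mathrm{fp}_r$, it is NP-hard to decide whether the optimum is nonzero, and hence to approximate it within any factor at all.*

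The limit exists because $\mathrm{fp}_r(S)$ is a bounded rational function of $r$.

*Proof.* Let $G$ be a connected cubic graph and let $r\le1/K$. If $S$ is a vertex cover of $G$, then $\tau(V\setminus S)=0$ and every node of $V\setminus S$ has a neighbor in $S$. Otherwise $\tau(V\setminus S)\ge1$. By (1) and Lemma 2,

$$
\begin{aligned}
\mathrm{fp}_r(S)&\ge1/K &&\text{if $S$ is a vertex cover of $G$,}\\
\mathrm{fp}_r(S)&\le Kr &&\text{otherwise.}
\end{aligned}
$$

For $r=1/(2\rho K^2)$, these bounds differ by a factor $2\rho$. A $\rho$-approximation with budget $k$ therefore decides whether $G$ has a vertex cover of size $k$, and $\rho=1$ gives hardness of the exact problem. Letting $r\to0$ in the same bounds shows that $\mathrm{fp}_0(S)>0$ exactly when $S$ is a vertex cover. ∎

## 6 Conclusion

The hardness of fixation maximization has the same source on both sides of $r=1$: to eliminate a strongly favored trait, its rival must win an unlikely update on every edge that the favored trait occupies. Submodularity for $r\ge1$ holds because, under a suitable coupling, a seed set fixates exactly when one of its members would fixate alone.

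Our reduction for $r>1$ uses dense graphs and a large bias, whereas that of Durocher et al. uses cubic graphs and a bias close to $1$. The appendix, on which none of the theorems depends, shows that their reduction also has a short proof from Lemma 1. Neither reduction establishes hardness for a fixed bias such as $r=2$, which is a natural next question.

## A Appendix: Weak Bias

The first-order expansion below is Lemma 3 of Durocher et al. [2022]; see also Chen et al. [2016] for such expansions on regular graphs. We verify it directly and add an explicit error term. Let $\mathrm{cut}(X)$ be the number of edges between $X$ and $V\setminus X$.

**Lemma 4.** *Let $G$ be undirected and $d$-regular, let $0<\varepsilon\le1$, and put*

$$\phi(X)=|X|+\frac{\varepsilon}{2}\Big(|X|(n-|X|)-\frac{\mathrm{cut}(X)}{d}\Big).$$

*Then $|n\cdot\mathrm{fp}_{1+\varepsilon}(S)-\phi(S)|\le K\varepsilon^2$ for every $S\subseteq V$.*

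*Proof.* Fix a configuration $X$ and put $\lambda=1+\varepsilon(n/2-|X|)$. For a node $u$, let $p$ be the fraction of its neighbors that are mutants. Set $(\sigma,c)=(1,p)$ if $u$ is a resident, and $(\sigma,c)=(-1,1-p)$ if it is a mutant. Thus $c$ is the fraction of neighbors that disagree with $u$. When updated, $u$ changes its trait with probability

$$\pi=c+\frac{\sigma\varepsilon c(1-c)}{1+\varepsilon p}.$$

Such a change adds $\sigma$ to $|X|$ and $d(1-2c)$ to $\mathrm{cut}(X)$, so it adds $\delta=\sigma\lambda-\varepsilon(1-c)$ to $\phi$. Multiplying,

$$\pi\delta=\lambda\sigma c+\varepsilon^2\,\frac{c(1-c)}{1+\varepsilon p}\Big(\frac n2-|X|-\sigma(1-c)-p\Big).$$

The terms $\lambda\sigma c$ sum to zero over all $u$, as each cut edge contributes $\lambda/d$ at one end and $-\lambda/d$ at the other. The remaining term has absolute value at most $\varepsilon^2(n/2+2)/4\le n\varepsilon^2$.

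Hence the expected change of $\phi$ in one step is at most $n\varepsilon^2$ in absolute value. By Lemma 1, its expected change up to absorption is at most $K\varepsilon^2$ in absolute value. Since $\phi(\emptyset)=0$ and $\phi(V)=n$, its expected final value is $n\cdot\mathrm{fp}_{1+\varepsilon}(S)$. ∎

Among seed sets of equal size, one fewer cut edge raises $\phi$ by $\varepsilon/(2d)$. For $\varepsilon=1/(5dK)$, this exceeds twice the error in Lemma 4. So for even $n$ and $k=n/2$, every optimal seed set is a side of a minimum bisection. This is the reduction that Durocher et al. apply to cubic graphs, now with an explicit bias of polynomial bit length.
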